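\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Q}{\mathsf{Q}}
\newcommand{\pdb}{\mathcal{P}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\host}{\mathcal{T}}
\newcommand{\pack}{\mathcal{M}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\up}{\overline{P}}
\newcommand{\lo}{\underline{P}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\bx}{box}

\title{On the Informativeness of\\ Constrained Open-World Probabilistic Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Open-world probabilistic databases allow every missing tuple some probability, which tends to push upper query bounds close to $1$. Friedman and Van den Broeck proposed to repair this by constraining the mean tuple probability of each relation. We determine what such schema-level constraints achieve. For every union of conjunctive queries over a database with no known tuples, linear programming gives the upper probability within a factor that depends only on the query. The same method bounds the width of the probability interval for every known database, tightly in the worst case. When the statistics scale as powers of the domain size and the upper probability tends to $1$, we characterize the rate by an optimization over entropy functions. For safe queries, linear programming again suffices. In general the rate is undecidable, already for self-join-free conjunctive queries over binary relations that share one threshold and one mean.
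\end{abstract}

\section{Introduction}

A knowledge base records a tiny fraction of the facts that could be true of its domain. Any query answer therefore rests on an assumption about the remaining facts. A probabilistic database (PDB) declares them false \citep{suciu11}. An open-world probabilistic database (OpenPDB) allows each of them any probability up to a threshold $\lambda$, and answers a query with an interval \citep{ceylan16}. This is more faithful to how the data was collected, but there are so many missing facts that the interval often reaches almost to $1$.

\citet{friedman19} address this with \emph{mean tuple probability} (MTP) constraints, which limit the expected size of each relation. They study the cost of computing the resulting upper bound, and demonstrate its benefit on an example. Behind their proposal lies a general question: given a query and schema-level statistics, \emph{how informative is the bound?} An algorithm that runs over all missing tuples cannot answer this for a realistic domain. We need to understand which completions of the database are extremal.

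In this work, we answer the question at the schema level, where no individual tuple is known, for all unions of conjunctive queries (UCQs). Any number of relations may be constrained, and the query may be unsafe or have self-joins. We show that completions shaped like Cartesian products are optimal up to a factor that depends only on the query. The upper probability is therefore given, within that factor, by linear programs whose size is independent of the domain. This is a probabilistic counterpart of the AGM bound on join sizes \citep{agm13}. When the statistics scale as powers of the domain size, it decides whether the bound tends to $0$, tends to $1$, or stays in between.

For a bound that tends to $1$, we next ask how fast it does so, assuming that the thresholds stay bounded away from $1$. The exponent of this rate is exactly the value of an optimization problem over entropy functions. For safe queries, products remain optimal and the linear programs give the rate. For general queries no algorithm does: the rate is \emph{undecidable}, even for self-join-free conjunctive queries over binary relations with identical statistics. Although an MTP constraint is only a bound on an average, such constraints can force the best completion to realize any prescribed integer entropy profile. We can then apply a theorem of \citet{yashfe25}.

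Section~\ref{sec:background} reviews constrained OpenPDBs and entropy. Section~\ref{sec:schema} formalizes the problem and gives the entropic characterization. Section~\ref{sec:eval} derives the linear programs and the undecidability results. Section~\ref{sec:known} brings back the known tuples. Section~\ref{sec:disc} covers open problems and related work. Proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Probabilistic Databases and Queries}

We fix a relational vocabulary and a domain $\dom$ of $n$ constants. A \emph{tuple} is a ground atom, and a \emph{world} is a set of tuples. A \emph{PDB} $\pdb$ lists some tuples, which we call \emph{known}, each with a probability. It generates a world by including them independently. All other tuples are \emph{open}.

A Boolean \emph{conjunctive query} is a nonempty set of atoms, read as an existentially quantified conjunction. It is \emph{self-join-free} if no relation occurs twice. It is \emph{hierarchical} if, for any two variables, the sets of atoms containing them are nested or disjoint. A \emph{UCQ} is a disjunction of conjunctive queries. Computing the probability of a UCQ is either in polynomial time, in which case the query is \emph{safe}, or \#P-hard \citep{dalvi12}. Every safe UCQ can be written with hierarchical disjuncts \citep{suciu11}.

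Throughout, $\ell$ and $k$ are positive bounds on the numbers of atoms and variables in a disjunct, and $C$ is the set of constants of the query. We assume $n\ge k+|C|$.

\subsection{Constrained Open Worlds}

Each relation $R$ has a \emph{threshold} $\lambda_R\in(0,1]$ and a \emph{budget} $B_R>0$.

\begin{definition}
A \emph{constrained completion} of $\pdb$ gives each open tuple of each relation $R$ a probability in $[0,\lambda_R]$, such that these probabilities sum to at most $B_R$. We write $\up(\Q)$ and $\lo(\Q)$ for the largest and smallest probability of $\Q$ over all constrained completions.
\end{definition}

This is the model of \citet{friedman19}, except that we allow the threshold to vary between relations. Their constraint with mean $\bar p$ on an $r$-ary relation corresponds to a budget of $\bar p\,n^r$ minus the known probability mass. An unconstrained relation has $B_R=\lambda_Rn^r$. We optimize over all real-valued completions. Since UCQs are monotone, $\lo(\Q)$ is the closed-world probability.

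\subsection{Entropy and Polymatroids}

A \emph{polymatroid} on a finite set $V$ is a monotone submodular function $h:2^V\to\mathbb{R}$ with $h(\emptyset)=0$. It is \emph{modular} if $h(S)=\sum_{v\in S}h(v)$. It is \emph{entropic} if there are finitely valued random variables $(X_v)_{v\in V}$ with joint entropies $H(X_S)=h(S)$, and \emph{almost entropic} if it is a limit of entropic functions. Logarithms are natural.

The almost entropic functions form a closed convex cone that contains the modular polymatroids \citep{zhang97}. Hence, if $f$ is almost entropic on $I$, and each $v\in V$ has a set $\sigma(v)\subseteq I$ and a weight $\pi(v)\ge0$, then
\begin{equation}\label{eq:pad}
h(S)=f\Big(\bigcup_{v\in S}\sigma(v)\Big)+\sum_{v\in S}\pi(v)
\end{equation}
is almost entropic on $V$. Informally, $v$ consists of the variables in $\sigma(v)$ together with private randomness.

\section{Schema-Level Query Bounds}\label{sec:schema}

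This section and the next isolate the effect of the constraints by assuming that \emph{there are no known tuples}.

\subsection{Motivation}

In the example of \citet{friedman19}, MTP constraints lower one bound from $1-10^{-191}$ to $0.96$, and another from $1-10^{-290}$ to $1-10^{-15}$. A convenient scale for such comparisons is the \emph{saturation}
\[
\Lambda(\Q)=-\ln\big(1-\up(\Q)\big).
\]
When $\Lambda$ is small, it is essentially the upper probability. When it is large, it is proportional to the number of leading nines. In all statements about $\Lambda$, we assume that every threshold is at most a fixed $\rho<1$.

Table~\ref{tab:examples} shows the kind of answer we are after. For the triangle query with $\lambda=n^{-1/2}$, the unconstrained bound tends to $1$, while the constrained bound tends to $0$ precisely when $B=o(n^{1/2})$.

\begin{table}[t]
\centering
\begin{tabular}{lll}
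\toprule
Query & Open world & Constrained open world\\
\midrule
$U(x),V(x)$ & $\lambda^2n$ & $\lambda B$\\
$R(x,y),S(y,z)$ & $\min\{\lambda n^2,\lambda^2n^3\}$ & $\min\{B,B^2,\lambda nB\}$\\
$R(x,y),S(y,z),T(z,x)$ & $\min\{\lambda n^2,\lambda^3n^3\}$ & $\min\{B,(\lambda B)^{3/2}\}$\\
\bottomrule
\end{tabular}
\caption{Saturation up to constant factors. All relations have threshold $\lambda$ and budget $B$, with $\lambda\le B\le\lambda n^r$ for arity $r$.}
\label{tab:examples}
\end{table}

One might hope to obtain such formulas by maximizing the expected number of matches, of the query or of its subqueries. This fails. Consider
\begin{equation}\label{eq:example}
U(x),\ R(x,y),\ S(x,z),\ T(x,y,z)
\end{equation}
with $\lambda_U=n^{-1/2}$, $\lambda_T=n^{-1}$, $\lambda_R=\lambda_S=1/2$ and $B_R=B_S=n^{0.9}$, leaving $U$ and $T$ unconstrained. Each subquery has a completion in which its expected number of matches grows polynomially. Yet $\up=\Theta(n^{-0.1})$, because no single completion serves all subqueries.

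\subsection{Formalization}

With self-joins, several atoms may match the same tuple. We handle this by listing the possible shapes of a match.

\begin{definition}
A \emph{pattern} is a finite nonempty set $F$ of atoms with constants in $C$. For $A\subseteq F$, let $V(A)$ be the set of variables of $A$. An \emph{embedding} of $F$ is an injective map $\xi:V(F)\to\dom\setminus C$. It is \emph{present} in a world that contains the tuple $\xi(e)$ for every $e\in F$. The \emph{patterns of $\Q$} are obtained from its disjuncts by identifying variables with each other or with constants in $C$, in every possible way.
\end{definition}

An embedding sends distinct atoms to distinct tuples. A world satisfies $\Q$ if and only if some pattern of $\Q$ has a present embedding.

We put the statistics on a logarithmic scale. For an atom $e$ of relation $R$, let
\[
\nu=\ln n,\qquad \alpha_e=\ln(1/\lambda_R),\qquad \beta_e=\ln B_R .
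\]

\begin{definition}\label{def:val}
A polymatroid $h$ on $V(F)$ is \emph{admissible} if $h(v)\le\nu$ for every variable $v$. Write $h(A)$ for $h(V(A))$ and $h(e)$ for $h(\{e\})$. The \emph{cost} of an atom and the \emph{value} of $h$ are
\[
c_e(h)=\max\{\alpha_e,\ h(e)-\beta_e\},\qquad
\val_F(h)=\min_{\emptyset\ne A\subseteq F}\Big(h(A)-\sum_{e\in A}c_e(h)\Big).
\]
Let $\ent(F)$ be the maximum value of an admissible almost entropic $h$, and $\bx(F)$ the maximum value of an admissible modular $h$. Let $\ent(\Q)$ and $\bx(\Q)$ be the maxima over the patterns of $\Q$.
\end{definition}

Intuitively, $h$ describes a set of candidate matches with $\exp h(S)$ distinct projections on the variables $S$. Atom $e$ then needs $\exp h(e)$ tuples, and $\exp(-c_e)$ is the largest probability we can afford to give each of them. The value is the logarithm of the expected number of matches of the scarcest subpattern. A modular $h$ describes a Cartesian product, which we call a \emph{box}.

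To study large domains, we say that the statistics follow a \emph{power law} if $\lambda_R=\Theta(n^{-a_R})$ and $B_R=\Theta(n^{b_R})$ as $n\to\infty$, for fixed reals $a_R\ge0$ and $b_R$. We then write $\ent^*$ and $\bx^*$ for the quantities of Definition~\ref{def:val} evaluated at $(\nu,\alpha,\beta)=(1,a,b)$.

\subsection{An Entropic Characterization}

Our first result holds for every domain size and all statistics.

\begin{theorem}\label{thm:finite}
For every UCQ $\Q$ and $\rho<1$ there are constants $K_1,K_2>0$ such that, with no known tuples and all thresholds at most $\rho$,
\[
K_1\exp\bx(\Q)\ \le\ \Lambda(\Q)\ \le\ K_2\exp\ent(\Q).
\]
\end{theorem}

For the upper bound, we pack tuple-disjoint matches into a random world and sample one of them. The sampled match can contain given tuples only when they are present, so each of its parts has large entropy. The budgets, on the other hand, limit the entropy of each atom. These are the two effects that $\val$ balances. The resulting bound has the correct exponent.

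\begin{theorem}\label{thm:exponent}
For every UCQ $\Q$, with no known tuples and power-law statistics whose thresholds are at most $\rho<1$,
\[
\Lambda(\Q)=n^{\ent^*(\Q)+o(1)}.
\]
\end{theorem}

\section{Evaluating the Bounds}\label{sec:eval}

Optimizing over entropy functions is difficult. We now show when it can be avoided, and then that it cannot be avoided in general.

\subsection{A Linear Program for the Upper Probability}

The quantity $\bx(F)$ is the optimum of a linear program in the variables $\tau$, $m_v$ and $c_e$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize } \tau \text{ subject to}\quad
&0\le m_v\le\nu &&\text{for } v\in V(F),\\
&c_e\ge\alpha_e,\quad c_e\ge\textstyle\sum_{v\in V(\{e\})}m_v-\beta_e &&\text{for } e\in F,\\
&\textstyle\sum_{v\in V(A)}m_v-\sum_{e\in A}c_e\ge\tau &&\text{for } \emptyset\ne A\subseteq F.
\end{aligned}
\end{equation}
Entropy is submodular, whereas the total cost of the atoms inside a set of variables is supermodular. The sandwich theorem of \citet{frank82} places a modular function between the two.

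\begin{lemma}\label{lem:sandwich}
Let $F$ have at most $\ell$ atoms, and let $h$ be an admissible polymatroid of value $\tau$. Then some admissible modular polymatroid has value at least $\min\{\tau,\tau/\ell\}$. Hence $\bx(F)=\ent(F)$ if $\ent(F)\le0$, and otherwise $\ent(F)/\ell\le\bx(F)\le\ent(F)$.
\end{lemma}

Boxes thus lose nothing in the range that matters for the probability itself. This gives our main positive result.

\begin{theorem}\label{thm:main}
For every UCQ $\Q$, with no known tuples and arbitrary thresholds and budgets,
\[
\up(\Q)=\Theta\big(\min\{1,\exp\bx(\Q)\}\big),
\]
where the implied constants depend only on $\Q$.
\end{theorem}

For a fixed query, we only need to solve a fixed number of linear programs of fixed size. The domain size and the budgets can be given in binary, and the open tuples are never enumerated. We also obtain a limit law.

\begin{corollary}\label{cor:law}
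In the setting of Theorem~\ref{thm:exponent}, let $z=\bx^*(\Q)$.
\begin{enumerate}
\item If $z<0$, then $\up(\Q)=\Theta(n^{z})$.
\item If $z=0$, then $\up(\Q)$ is bounded away from both $0$ and $1$.
\item If $z>0$, then $\exp(-O(n^{\ell z}))\le1-\up(\Q)\le\exp(-\Omega(n^{z}))$.
\end{enumerate}
For rational exponents $a_R,b_R$, it is decidable which case holds. For self-join-free conjunctive queries this takes polynomial time, even when the query is part of the input.
\end{corollary}

For example, keep the threshold and the means fixed as the domain grows. If every atom has distinct variables as its arguments, and at least one of them, then setting all $m_v=1$ shows $z\ge1$. Informative bounds for such queries on large domains need thresholds or means that shrink with $n$.

\subsection{Safe Queries}

In the third case of Corollary~\ref{cor:law}, a factor $\ell$ separates the two exponents. For safe queries this gap closes.

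\begin{theorem}\label{thm:safe}
If every disjunct of $\Q$ is hierarchical, then $\ent(\Q)=\bx(\Q)$. In the setting of Theorem~\ref{thm:finite}, we therefore have $\Lambda(\Q)=\Theta(\exp\bx(\Q))$. This covers every safe UCQ, written with hierarchical disjuncts.
\end{theorem}

\subsection{Queries without a Hierarchy}

We now show that nothing computable can replace $\ent^*$ in general. In the following theorem every relation has budget $n$, that is, one expected tuple per individual. A single atom already gives $\ent^*\le1$, and the question is whether this trivial bound is attained.

\begin{theorem}\label{thm:undecidable}
The following problem is undecidable. The input is a self-join-free conjunctive query $\Q$ over binary relations and an integer $\tau\ge2$. There are no known tuples, and every relation has threshold $n^{-1/\tau}$ and mean tuple probability at most $1/n$. Decide whether, as $n\to\infty$,
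\[
\up(\Q)=1-\exp\big(-n^{1-o(1)}\big).
\]
\end{theorem}

For each single $n$, the bound can of course be computed to any precision. What is undecidable is its rate of convergence.

The mechanism is easiest to see when we allow higher arities and different thresholds. Take a set $I$ of $j$ variables. For each nonempty $W\subseteq I$, introduce three new variables and five new relations:
\[
\Q_j=\bigwedge_{\emptyset\ne W\subseteq I} Y_W(y_W)\land L_W(W,y_W)\land S_W(W,s_W)\land T_W(W,t_W)\land J_W(s_W,t_W).
\]
Let all relations have the same log-budget $\beta$, and let $h$ have value $\tau$. The first two atoms force $W$ to have high entropy: $L_W$ needs many candidate tuples, and $y_W$ cannot supply them. The last three force $W$ to have low entropy: $J_W$ needs many pairs, so $s_W$ and $t_W$ cannot share much information. Precisely,
\begin{equation}\label{eq:pinch}
\tau+\alpha_{L_W}-\beta\ \le\ h(W)\ \le\ 2\beta-\alpha_{J_W}-\tau.
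\end{equation}
By choosing the thresholds, we can thus prescribe the entire entropy function on $I$. The proof of Theorem~\ref{thm:undecidable} obtains the same effect with identical binary relations, using complete bipartite subgraphs in place of the thresholds.

Together with the recent undecidability of information inequalities \citep{iip26}, the queries $\Q_j$ also give a result about one fixed query.

\begin{theorem}\label{thm:fixed}
There is a fixed self-join-free conjunctive query $\Q$ for which the following is undecidable. Given nonnegative rationals $u$ and $(w_R)_R$, is there a constant $K$ such that, with no known tuples,
\[
\Lambda(\Q)\le K\,B^{u}\prod_R\lambda_R^{w_R}
\]
for all domain sizes, all thresholds $\lambda_R\le1/2$, and every common budget $B$?
\end{theorem}

\section{Adding Known Tuples}\label{sec:known}

Once some tuples are known, the query can be likely for good reasons. What measures the damage done by the open world is then the \emph{width} $\up(\Q)-\lo(\Q)$. It is the largest error that the closed-world assumption can make.

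\subsection{Bounds from Summary Statistics}

Suppose that the known probabilities in each relation $R$ sum to at most $M_R>0$.

\begin{definition}
A \emph{split pattern} is a pattern of $\Q$ whose atoms are each marked known or open, such that the known atoms do not satisfy $\Q$ when their variables are read as new constants. An open atom of $R$ has threshold $\lambda_R$ and budget $B_R$. A known atom of $R$ has threshold $1$ and budget $M_R$.
\end{definition}

\begin{theorem}\label{thm:width}
Let $\Q$ be a UCQ, and let $z$ be the maximum of $\bx(F)$ over its split patterns. Every PDB with known masses at most $M_R$ satisfies
\[
\up(\Q)-\lo(\Q)=O\big(\min\{1,\exp z\}\big),
\]
and some such PDB has width $\Omega(\min\{1,\exp z\})$. The implied constants depend only on $\Q$.
\end{theorem}

A system can therefore bound the error of a closed-world answer from the domain size and three numbers per relation. Up to a constant factor, no better guarantee follows from these numbers.

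\subsection{A Fixed Database}

Now fix $\pdb$, and add its constants to $C$. Let $\mathcal{W}$ be the set of its worlds that have positive probability and do not satisfy $\Q$. We assume that $\mathcal{W}$ is nonempty, so it contains the world $\omega_0$ of tuples with probability $1$. For $\omega\in\mathcal{W}$, define a family $\fam_\omega$ as follows. Take the patterns of $\Q$, discard those containing a known tuple outside $\omega$, and delete the tuples of $\omega$ from the rest. Extend $\bx$ and $\ent$ to families by taking maxima, with value $-\infty$ for the empty family.

\begin{proposition}\label{prop:fixed}
With constants depending on $\Q$ and $\pdb$,
\[
\up(\Q)-\lo(\Q)=\Theta\Big(\min\big\{1,\max_{\omega\in\mathcal{W}}\exp\bx(\fam_\omega)\big\}\Big).
\]
Suppose further that the statistics follow a power law with thresholds at most $\rho<1$, and let $z=\ent^*(\fam_{\omega_0})$. If $z>0$, then $\Lambda(\Q)=n^{z+o(1)}$. Otherwise $\up(\Q)$ is bounded away from $1$.
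\end{proposition}

\section{Discussion, Future \& Related Work}\label{sec:disc}

We asked how much MTP constraints say about a query. At the schema level, linear programming determines the upper probability of every UCQ up to a constant factor. The rate at which this probability approaches $1$ is given by the same programs for safe queries, and is undecidable in general.

Several questions remain. Our constants are at least exponential in the size of the query, and we have not tried to optimize them. We do not know exactly which unsafe queries satisfy $\ent=\bx$. For a known database that grows with the domain, Theorem~\ref{thm:width} is tight only in the worst case. Optimizing over a given database is a different problem, which \citet{friedman19} show to be NP-hard even for a safe query. \citet{abokhamis25} study the related task of inserting a budget of tuples to maximize the number of matches.

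The closest results on probabilistic databases are those of \citet{dalvi05}, who compute asymptotic query probabilities when the expected size of a relation is spread uniformly over its tuples. Their distribution is one particular completion, while we maximize over all of them. \citet{grohe19} develop open worlds over infinite domains.

Our methods come from work on the maximum \emph{number} of matches. That product constructions are extremal for this problem goes back to \citet{alon81}, \citet{friedgut98} and \citet{agm13}. Max--min entropy programs appear in the bounds of \citet{abokhamis17} for disjunctive Datalog, and realizing an entropy function by permuting sequences is due to \citet{chan02}. The random match in our upper bound is a spread distribution, as used in the study of thresholds \citep{frankston21}. The subgraph query problem \citep{alweiss21} is an adaptive relative of ours, in which each tuple is chosen after the earlier ones have been revealed.

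Our undecidability results rest on \citet{yashfe25} for Theorem~\ref{thm:undecidable}, and on the recent preprint \citep{iip26} for Theorem~\ref{thm:fixed} only. Our contribution there is the encoding of entropy profiles by mean constraints. \citet{kupavskii26} connect almost entropic matroids to the exponents of a different extremal problem, concerning set systems with restricted intersections.

\begin{thebibliography}{99}\small

\bibitem[Abo Khamis et al.(2017)]{abokhamis17}
M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In \emph{PODS}, 2017.

\bibitem[Abo Khamis et al.(2025)]{abokhamis25}
M.~Abo Khamis, J.~Comer, P.~G. Kolaitis, S.~Roy, and V.~Tannen. A unifying algorithm for hierarchical queries. arXiv:2506.10238, 2025.

\bibitem[Alon(1981)]{alon81}
N.~Alon. On the number of subgraphs of prescribed type of graphs with a given number of edges. \emph{Israel J. Math.}, 38, 1981.

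\bibitem[Alweiss et al.(2021)]{alweiss21}
R.~Alweiss, C.~Ben Hamida, X.~He, and A.~Moreira. On the subgraph query problem. \emph{Combin. Probab. Comput.}, 30, 2021.

\bibitem[arXiv:2612.24918(2026)]{iip26}
Undecidability of bag query containment and unconditional linear information inequalities. Preprint, arXiv:2612.24918, 2026.

\bibitem[Atserias et al.(2013)]{agm13}
A.~Atserias, M.~Grohe, and D.~Marx. Size bounds and query plans for relational joins. \emph{SIAM J. Comput.}, 42, 2013.

\bibitem[Ceylan et al.(2016)]{ceylan16}
\.I.~\.I. Ceylan, A.~Darwiche, and G.~Van den Broeck. Open-world probabilistic databases. In \emph{KR}, 2016.

\bibitem[Chan and Yeung(2002)]{chan02}
T.~H. Chan and R.~W. Yeung. On a relation between information inequalities and group theory. \emph{IEEE Trans. Inf. Theory}, 48, 2002.

\bibitem[Dalvi and Suciu(2012)]{dalvi12}
N.~Dalvi and D.~Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. \emph{J. ACM}, 59, 2012.

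\bibitem[Dalvi et al.(2005)]{dalvi05}
N.~Dalvi, G.~Miklau, and D.~Suciu. Asymptotic conditional probabilities for conjunctive queries. In \emph{ICDT}, 2005.

\bibitem[Frank(1982)]{frank82}
A.~Frank. An algorithm for submodular functions on graphs. \emph{Ann. Discrete Math.}, 16, 1982.

\bibitem[Frankston et al.(2021)]{frankston21}
K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.}, 194, 2021.

\bibitem[Friedgut and Kahn(1998)]{friedgut98}
E.~Friedgut and J.~Kahn. On the number of copies of one hypergraph in another. \emph{Israel J. Math.}, 105, 1998.

\bibitem[Friedman and Van den Broeck(2019)]{friedman19}
T.~Friedman and G.~Van den Broeck. On constrained open-world probabilistic databases. In \emph{IJCAI}, 2019. arXiv:1902.10677.

\bibitem[Grohe and Lindner(2019)]{grohe19}
M.~Grohe and P.~Lindner. Probabilistic databases with an infinite open-world assumption. In \emph{PODS}, 2019.

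\bibitem[Gr\"otschel et al.(1988)]{gls88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Janson et al.(2000)]{jlr00}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem[Kupavskii and Terekhov(2026)]{kupavskii26}
A.~Kupavskii and N.~Terekhov. Almost entropic matroids and $(k,L)$-systems. arXiv:2610.27892, 2026.

\bibitem[Mat\'u\v{s} and Csirmaz(2016)]{matus16}
F.~Mat\'u\v{s} and L.~Csirmaz. Entropy region and convolution. \emph{IEEE Trans. Inf. Theory}, 62, 2016. arXiv:1310.5957.

\bibitem[Suciu et al.(2011)]{suciu11}
D.~Suciu, D.~Olteanu, C.~R\'e, and C.~Koch. \emph{Probabilistic Databases}. Morgan \& Claypool, 2011.

\bibitem[Yashfe(2025)]{yashfe25}
G.~Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

\bibitem[Zhang and Yeung(1997)]{zhang97}
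Z.~Zhang and R.~W. Yeung. A non-Shannon-type conditional inequality of information quantities. \emph{IEEE Trans. Inf. Theory}, 43, 1997.

\end{thebibliography}

\appendix

\section{Proofs of Theorems, Lemmas, and Propositions}

\subsection{Cited Results and Basic Observations}

We use the following results.
\begin{description}
\item[Harris's inequality] \citep[Section~2.2]{jlr00}. For independent tuples, the probability of an intersection of decreasing events is at least the product of their probabilities.

\item[Janson's inequality] \citep[Theorem~2.18]{jlr00}. For a finite family of nonempty sets of independent tuples, let $\mu$ be the expected number of sets that are present. Let $\Delta$ be the sum, over all ordered pairs of intersecting sets (equal pairs included), of the probability that both are present. Then no set is present with probability at most $\exp(-\mu^2/\Delta)$.

\item[The sandwich theorem] \citep{frank82}. If $G\le h$, where $G$ is supermodular, $h$ is submodular and $G(\emptyset)=h(\emptyset)=0$, then some function $m(S)=\sum_{v\in S}m(v)$ satisfies $G\le m\le h$.

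\item[Tightening] \citep[Theorem~1 of the arXiv version]{matus16}. If $f$ is almost entropic on $I$, then so is its tight part $W\mapsto f(W)-\sum_{w\in W}(f(I)-f(I\setminus\{w\}))$. Adding a modular polymatroid $m$ does not change the tight part. Hence a polymatroid $f$ is almost entropic if and only if $f+m$ is.

\item[Membership] \citep[Theorem~1]{yashfe25}. No algorithm decides, given a finite set $I$ and $f:2^I\to\mathbb{Z}$, whether $f$ is almost entropic.

\item[Information inequalities] \citep{iip26}. There is a fixed finite set $I$ such that no algorithm decides, given integers $(\gamma_W)_{\emptyset\ne W\subseteq I}$, whether $\sum_W\gamma_Wf(W)\ge0$ for all almost entropic $f$ on $I$.
\end{description}

We write $c(A)=\sum_{e\in A}c_e$. The maxima in Definition~\ref{def:val} are attained, by compactness. We also need two observations.

\paragraph{Scaling.}
Changing $h$ by at most $\delta$ on every set changes $\val_F(h)$ by at most $(\ell+1)\delta$. Changing each $\alpha_e$ and $\beta_e$ by at most $\delta$ changes it by at most $\ell\delta$. Multiplying $\nu,\alpha,\beta$ and $h$ by a positive number multiplies the value by that number. Under a power law we therefore have $\ent=\ent^*\ln n+O(1)$ and $\bx=\bx^*\ln n+O(1)$.

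\paragraph{Self-join-free queries.}
For a self-join-free conjunctive query $q$, the maximum defining $\ent$ is attained at the pattern $q$ itself. Indeed, a substitution $\theta$ maps the atoms of $q$ bijectively to those of $\theta q$. Given an admissible almost entropic $h$ on $V(\theta q)$, the function $S\mapsto h(\theta(S)\setminus C)$ is admissible, is almost entropic by \eqref{eq:pad}, and has the same value.

\subsection{Proof of Theorem~\ref{thm:finite}}

We first prove two lemmas about a pattern $F$ with at most $\ell$ atoms. In both, each atom $e$ may have its own threshold $\lambda_e\le1$ and budget $B_e$.

\begin{lemma}\label{lem:upper}
Let tuples be independent with probabilities $p$. For each $e\in F$, let $D_e$ be a set of tuples whose probabilities are at most $\lambda_e$ and sum to at most $B_e$. Call an embedding $\xi$ eligible if $\xi(e)\in D_e$ for all $e$, and let $E$ be the event that an eligible embedding is present. Then:
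\begin{enumerate}
\item[(a)] $\Pr(E)\le\exp\ent(F)$.
\item[(b)] If all probabilities are at most $\rho<1$, then $-\ln\Pr(\neg E)\le\ell\rho^{-\ell}\ln\frac1{1-\rho}\cdot\exp\ent(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=1$ for (a) and $\gamma=\rho$ for (b). Draw a world $\omega'$ with probabilities $p/\gamma$. By any fixed rule, choose a maximal family $\pack$ of eligible embeddings that are present in $\omega'$ and pairwise share no tuple. Let $\kappa=\mathbb{E}|\pack|$. If $\kappa=0$, then $\Pr(E)=0$ and we are done. Otherwise, define a random embedding $X$ by
\[
\Pr(X=\xi)=\Pr(\xi\in\pack)/\kappa.
\]
Its entropy function $h$ is admissible. Let $u_e=\mathbb{E}\ln\big(1/p(X(e))\big)$.

Clearly $u_e\ge\alpha_e$. The tuple $X(e)$ has entropy $h(e)$. Summing over its support and using Jensen's inequality,
\[
h(e)-u_e=\sum_t\Pr(X(e)=t)\ln\frac{p(t)}{\Pr(X(e)=t)}\le\ln\sum_{t\in D_e}p(t)\le\beta_e.
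\]
Thus $u_e\ge c_e(h)$.

Let $A\subseteq F$ be nonempty, and let $\eta$ be the restriction of an embedding to $V(A)$. At most one member of $\pack$ extends $\eta$. If one does, then the distinct tuples $\eta(e)$, $e\in A$, all lie in $\omega'$. Hence
\[
\Pr(X_{V(A)}=\eta)\le\kappa^{-1}\gamma^{-\ell}\prod_{e\in A}p(\eta(e)).
\]
Taking negative logarithms and averaging over $\eta=X_{V(A)}$ gives $h(A)\ge\ln(\kappa\gamma^\ell)+\sum_{e\in A}u_e$. Therefore $\val_F(h)\ge\ln(\kappa\gamma^\ell)$, and so
\[
\kappa\le\gamma^{-\ell}\exp\ent(F).
\]
Part (a) follows from $\Pr(E)=\Pr(|\pack|\ge1)\le\kappa$.

For (b), keep each tuple of $\omega'$ independently with probability $\rho$. The result is a world with probabilities $p$. By maximality, $E$ fails in it if we drop all of the at most $\ell|\pack|$ tuples used by $\pack$. By convexity,
\[
\Pr(\neg E)\ge\mathbb{E}(1-\rho)^{\ell|\pack|}\ge(1-\rho)^{\ell\kappa}.\qedhere
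\]
\end{proof}

For a nonempty set $\host$ of embeddings, let $\host_S$ be its projection on the variables $S$, and let $h_\host(S)=\ln|\host_S|$. Call $\host$ \emph{uniform} if different variables take values in disjoint sets and, for each $S$, all members of $\host_S$ have equally many extensions in $\host$.

\begin{lemma}\label{lem:lower}
Let $\host$ be uniform. For $e\in F$ and $\xi\in\host$, give the tuple $\xi(e)$ probability $p_e=\exp(-c_e(h_\host))/\ell$. Then $p_e\le\lambda_e$, the tuples of $e$ have total mass at most $B_e/\ell$, and
\[
-\ln\Pr(\text{no member of $\host$ is present})\ge(2\ell)^{-\ell}\exp\val_F(h_\host).
\]
\end{lemma}

\begin{proof}
The variables range over disjoint sets that avoid $C$, so $\xi(e)=\xi'(e')$ implies $e=e'$. The probabilities are thus well defined, and the first two claims follow from the definition of $c_e$.

Write $p_A=\prod_{e\in A}p_e$. In Janson's inequality, $\mu=|\host|p_F$. If two embeddings share exactly the tuples of the atoms in $A$, then they agree on $V(A)$, and both are present with probability $p_F^2/p_A$. By uniformity, $|\host|^2/|\host_{V(A)}|$ ordered pairs agree on $V(A)$. Hence
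\[
\frac{\Delta}{\mu^2}\le\sum_{\emptyset\ne A\subseteq F}\frac1{|\host_{V(A)}|\,p_A}\le2^\ell\ell^\ell\exp(-\val_F(h_\host)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix a constrained completion, and let $E_F$ be the event that the pattern $F$ has a present embedding. By Harris's inequality, $-\ln\Pr(\neg\Q)\le\sum_F-\ln\Pr(\neg E_F)$. Lemma~\ref{lem:upper}(b), with $D_e$ the set of open tuples of the relation of $e$, gives the upper bound.

For the lower bound, let $F$ and the modular polymatroid $m$ attain $\bx(\Q)$. Put $n'=\lfloor(n-|C|)/k\rfloor$, so that $n'\ge n/(2k+2|C|)$ and $n'\ge1$. Give each variable $v$ its own set of $\min\{n',\lfloor\exp m(v)\rfloor\}$ constants outside $C$, and let $\host$ be the product of these sets. Then $\host$ is uniform, and $h_\host$ differs from $m$ by at most $k\ln(2k+2|C|)$. Thus $\val_F(h_\host)\ge\bx(F)-O(1)$. Use the probabilities of Lemma~\ref{lem:lower}, and give all other tuples probability $0$. Each relation occurs in at most $\ell$ atoms, so this is a constrained completion. It satisfies
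\begin{equation}\label{eq:boxlower}
-\ln\Pr(\neg E_F)\ge K_1\exp\bx(F),
\end{equation}
where $K_1$ depends only on $k$, $\ell$ and $|C|$. This half of the proof does not use $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}

\begin{proof}
Theorem~\ref{thm:finite} and scaling give $\Lambda(\Q)=O(n^{\ent^*(\Q)})$.

Conversely, let $F$ and $h$ attain $\ent^*(\Q)$, and fix $\delta\in(0,1/2)$. The function $(1-2\delta)h$ is almost entropic. So there is a finitely valued random vector $Y$ with rational probabilities whose entropy function $g$ is within $\delta$ of it. Then $g(v)\le1-\delta$ for every variable, and $g$ is within $(2k+1)\delta$ of $h$. Let $d$ be a common denominator of the probabilities, and let $r$ be the largest multiple of $d$ with $r\le\ln n$.

Let $\host$ be the set of sequences of $r$ outcomes whose empirical distribution is exactly that of $Y$. Such a sequence assigns to each variable $v$ the string of its $v$-coordinates. Permuting the $r$ positions acts transitively on $\host$ and commutes with projections. Hence all members of $\host_S$ have equally many extensions, and $\host_S$ consists of all sequences with the empirical distribution of $Y_S$. The standard estimate for multinomial coefficients gives
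\[
(r+1)^{-d}\exp(r\,g(S))\le|\host_S|\le\exp(r\,g(S)).
\]
Each variable takes at most $n^{1-\delta}$ values. For large $n$ we can therefore rename the values into disjoint subsets of $\dom\setminus C$, which makes $\host$ a uniform set of embeddings. Since $h_\host=g\ln n+O(\ln\ln n)$, scaling gives
\[
\val_F(h_\host)\ge\big(\ent^*(\Q)-(\ell+1)(2k+1)\delta\big)\ln n-O(\ln\ln n).
\]
Apply Lemma~\ref{lem:lower}, let $n\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:sandwich}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:law}}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Let $c_e=c_e(h)\ge0$. For $S\subseteq V(F)$, let $A_S$ be the set of atoms whose variables all lie in $S$. Whenever $A_S$ is nonempty,
\begin{equation}\label{eq:dense}
h(S)\ge h(A_S)\ge\tau+c(A_S).
\end{equation}
Define
\[
G(S)=\begin{cases}\max\{0,\ \tau+c(A_S)\}&\text{if }\tau\le0,\\ c(A_S)+|A_S|\,\tau/\ell&\text{if }\tau>0.\end{cases}
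\]
If $A_S$ is empty, then $G(S)=0$. Together with \eqref{eq:dense}, this gives $0\le G\le h$, and in particular $G(\emptyset)=0$.

The indicator of $e\in A_S$ is a monotone supermodular function of $S$, and so is any nonnegative combination $g$ of such indicators. If $\phi$ is convex and nondecreasing, then $\phi\circ g$ is also supermodular. Indeed, with $d=g(S')-g(S\cap S')\ge0$,
\[
\phi(g(S\cup S'))-\phi(g(S))\ge\phi(g(S)+d)-\phi(g(S))\ge\phi(g(S'))-\phi(g(S\cap S')).
\]
So $G$ is supermodular in both cases.

The sandwich theorem gives a modular $m$ with $G\le m\le h$. It is nonnegative and admissible, and $c_e(m)\le c_e$. For nonempty $A$ we have $A\subseteq A_{V(A)}$, so
\[
m(A)\ge G(V(A))\ge c(A)+\min\{\tau,\tau/\ell\}.
\]
This proves the first claim. The second follows because modular polymatroids are almost entropic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every constrained completion, Lemmas~\ref{lem:upper}(a) and~\ref{lem:sandwich} give
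\[
\Pr(E_F)\le\min\{1,\exp\ent(F)\}=\min\{1,\exp\bx(F)\}.
\]
Summing over the patterns of $\Q$ gives the upper bound. The lower bound follows from \eqref{eq:boxlower} and $1-\exp(-x)\ge\frac12\min\{1,x\}$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
By Lemma~\ref{lem:sandwich}, $\ent^*(\Q)=z$ if $z\le0$, and $\ent^*(\Q)\le\ell z$ otherwise. The three cases now follow from Theorem~\ref{thm:finite} and scaling. We compute $z$ by solving \eqref{eq:lp} for each pattern.

For a self-join-free conjunctive query, $\ent^*$ is attained at the query itself. Since $\bx^*$ and $\ent^*$ have the same sign, that one pattern determines the case. Separating the last family of constraints in \eqref{eq:lp} amounts to minimizing the submodular function $A\mapsto\sum_{v\in V(A)}m_v-c(A)$ over the sets containing a given atom, once for each atom. Submodular minimization and the ellipsoid method then solve the program in polynomial time \citep{gls88}.
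\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}

\begin{proof}
We prove the following claim for all $\nu\ge0$, all $\alpha\ge0$ and all real $\beta$. Let $q$ be hierarchical, let $\theta$ be a substitution, and let $h$ be an admissible polymatroid for $\theta q$ of value $\tau$. Then there are a substitution $\theta'$, using only constants that $\theta$ uses, and an admissible modular polymatroid for $\theta'q$ of value at least $\tau$. This gives $\bx(\Q)\ge\ent(\Q)$, and Theorem~\ref{thm:finite} completes the proof.

We use induction on the number of variables of $q$. If $\tau\le0$, Lemma~\ref{lem:sandwich} applies with $\theta'=\theta$. Suppose $\tau>0$. A pattern with a ground atom has value at most $0$, so every atom of $q$ has a variable.

Suppose first that $q$ splits into nonempty parts $q_1,q_2$ with no common variable. Restricted to $\theta q_i$, the function $h$ has value at least $\tau$. Apply the induction hypothesis to each part, and rename the resulting variables apart. Both resulting patterns have positive value and hence no ground atom, so they are disjoint. Add their modular polymatroids. For a nonempty set of atoms in the union, the expression in Definition~\ref{def:val} is a sum of one or two terms, each at least $\tau>0$. The union thus has value at least $\tau$.

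Otherwise $q$ is connected and hierarchical, so some variable $x$ occurs in every atom. Replacing $x$ by a constant leaves $q$ hierarchical. If $\theta(x)$ is a constant, apply the induction hypothesis to $q[x/\theta(x)]$.

If $\theta(x)$ is a variable $v$, replace $v$ in $\theta q$ by a new constant $\star$. This gives a substitution instance of $q[x/\star]$. On it, use the admissible polymatroid $h'(S)=h(S\cup\{v\})-h(v)$ and the log-budgets $\beta'=\beta-h(v)$. Every atom of $\theta q$ contains $v$, so the costs are unchanged and $h'$ has value $\tau-h(v)$. By induction, some instance of $q[x/\star]$ has an admissible modular polymatroid of value at least $\tau-h(v)$ under $\beta'$. All atoms of this instance contain $\star$. Turn $\star$ into a new variable of weight $h(v)$, and restore $\beta$. Again the costs are unchanged, and the value increases by $h(v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undecidable}}

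Both undecidability proofs use queries whose atoms are partitioned into \emph{gadgets}. Different gadgets share only variables from a base set $I$. The next lemma lets us check one gadget at a time.

\begin{lemma}\label{lem:glue}
Let $h$ have the form \eqref{eq:pad}, with $\sigma(w)=\{w\}$ for $w\in I$ and $h(I)\le\tau/2$. If $h(A)\ge\tau+c(A)$ for every nonempty set $A$ of atoms within one gadget, then this holds for every nonempty set of atoms.
\end{lemma}

\begin{proof}
Suppose that $A$ meets $r\ge2$ gadgets, in the sets $A_1,\dots,A_r$. By \eqref{eq:pad}, the variables in $V(A_i)\setminus I$ have total weight at least $h(A_i)-h(I)\ge c(A_i)+\tau/2$. These sets of variables are disjoint, so $h(A)\ge c(A)+r\tau/2\ge c(A)+\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
We reduce from the membership problem. Let $f:2^I\to\mathbb{Z}$ be given, with $I$ nonempty. We may assume that $f$ is a polymatroid, since this is decidable and necessary. Put
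\[
r=\max_{w\in I}f(w),\quad f_0(W)=f(W)+\sum_{w\in W}(r-f(w)),\quad f_1(W)=f_0(W)+|W|,\quad \tau=2f_1(I).
\]
By tightening, either all of $f,f_0,f_1$ are almost entropic or none is. Note that $f_0(w)=r$ for all $w\in I$, and that $\tau\ge2(r+1)$.

\paragraph{The query.}
We build a simple graph. Its vertices are the variables of $\Q$, and each edge is an atom with its own binary relation. An \emph{anchor} is a new copy of the complete bipartite graph with $\tau$ \emph{inner} and $\tau$ \emph{outer} vertices. Start with the vertices $I$ and no edges. For each nonempty $W=\{w_1,\dots,w_p\}\subseteq I$, add two gadgets.
\begin{itemize}
\item The \emph{lower gadget} has one anchor. Each $w_i$ is joined to
\[
d_i=f_1(\{w_1,\dots,w_i\})-f_1(\{w_1,\dots,w_{i-1}\})
\]
of its outer vertices. Here $1\le d_i\le r+1\le\tau$ and $\sum_id_i=f_1(W)$. By submodularity, $\sum_{w_i\in W'}d_i\le f_1(W')$ for all $W'\subseteq W$.
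\item The \emph{upper gadget} has two new vertices $s,t$ and two anchors $K_s,K_t$. Both $s$ and $t$ are joined to all of $W$. We join $s$ to all outer vertices of $K_s$, and $t$ to all outer vertices of $K_t$. We also join $t$ to $d=\tau-f_1(W)$ outer vertices of $K_s$.
\end{itemize}

The statistics in the theorem follow a power law with $a_R=1/\tau$ and $b_R=1$. Multiplying by $\tau$, we work with $(\nu,\alpha,\beta)=(\tau,1,\tau)$, so that $c_e=\max\{1,h(e)-\tau\}$. A single edge shows that no value exceeds $\tau$. By Theorem~\ref{thm:exponent} and the observation on self-join-free queries, it suffices to prove the following: \emph{some admissible almost entropic $h$ on the vertices has value $\tau$ if and only if $f$ is almost entropic.}

\paragraph{From $h$ to $f$.}
Suppose that $h$ has value $\tau$. For every edge $e$ and nonempty edge set $A$,
\[
c_e\ge1,\qquad h(e)\le\tau+c_e,\qquad h(A)\ge\tau+c(A).
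\]
Let $K$ be the edge set of an anchor. It splits into $\tau$ perfect matchings. Apply subadditivity to each matching and average. Since $c(K)\ge\tau^2$, we get
\[
h(K)\le\tau^2+c(K)/\tau\le\tau+c(K).
\]
Let $Z$ be a set of vertices, and let $A$ be a set of edges outside $K$ with all endpoints in $Z\cup V(K)$. Then $h(Z)+h(K)\ge h(A\cup K)\ge\tau+c(A)+c(K)$, and therefore
\begin{equation}\label{eq:anchor}
h(Z)\ge c(A).
\end{equation}
In the lower gadget of $W$, this gives $h(W)\ge\sum_id_i=f_1(W)$.

In the upper gadget, it gives $h(s)\ge\tau$ and $h(t)\ge\tau$. Let $\Gamma_s$ and $\Gamma_t$ be the total costs of the edges from $W$ to $s$ and to $t$. By submodularity,
\[
h(W\cup\{s\})\le h(s)+\sum_{w\in W}\big(h(\{s,w\})-h(s)\big)\le|W|\tau+\Gamma_s-(|W|-1)h(s)\le\tau+\Gamma_s.
\]
Likewise $h(W\cup\{t\})\le\tau+\Gamma_t$. Applying \eqref{eq:anchor} to $Z=W\cup\{s,t\}$ and the anchor $K_s$ gives
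\[
h(W\cup\{s,t\})\ge\tau+d+\Gamma_s+\Gamma_t.
\]
By submodularity again,
\[
h(W)\le h(W\cup\{s\})+h(W\cup\{t\})-h(W\cup\{s,t\})\le\tau-d=f_1(W).
\]
So $f_1$ is the restriction of $h$ to $I$. It is almost entropic, and hence so is $f$.

\paragraph{From $f$ to $h$.}
Suppose that $f$ is almost entropic. Define $h$ by \eqref{eq:pad}, using the function $f_0$ and the following data.
\begin{center}
\begin{tabular}{lcc}
\toprule
Vertex & $\sigma$ & $\pi$\\
\midrule
$w\in I$ & $\{w\}$ & $1$\\
$s$ or $t$ in the upper gadget of $W$ & $W$ & $\tau-f_0(W)$\\
inner vertex in a lower gadget & $\emptyset$ & $r+1$\\
outer vertex in a lower gadget & $\emptyset$ & $\tau-r$\\
inner vertex in an upper gadget & $\emptyset$ & $\tau$\\
outer vertex in an upper gadget & $\emptyset$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Then $h$ is almost entropic and admissible, and it agrees with $f_1$ on $I$. Every edge has $h(e)=\tau+1$, so every cost is $1$. By Lemma~\ref{lem:glue}, it remains to prove $h(A)-|A|\ge\tau$ for a nonempty edge set $A$ within one gadget of a set $W$. Let $W'=V(A)\cap W$.

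Consider an anchor whose inner and outer weights are $y$ and $\tau+1-y$, where $1\le y\le\tau$. Suppose that $V(A)$ contains $i$ of its inner and $o$ of its outer vertices. Their weight, minus the number of edges between them, is the \emph{surplus}
\[
iy+o(\tau+1-y)-io.
\]
If $i,o\ge1$, the surplus is at least $\tau$. To see this, note that it is affine in each of $i$ and $o$. At the four corners of $[1,\tau]^2$ it takes the values $\tau$, $\tau$, $\tau+(\tau-1)(\tau-y)$ and $\tau+(\tau-1)(y-1)$.

\emph{Lower gadget.} Every edge has an outer endpoint, so $o\ge1$. At most $f_1(W')=h(W')$ edges of $A$ touch $W'$, so $h(A)-|A|$ is at least the surplus. This settles the case $i\ge1$. If $i=0$ and $o\ge2$, the surplus is at least $2(\tau-r)\ge\tau$. If $i=0$ and $o=1$, then $W'$ is nonempty and $|A|=|W'|$, so
\[
h(A)-|A|=\tau-r+f_0(W')\ge\tau.
\]

\emph{Upper gadget.} Here an anchor has surplus $o+i(\tau-o)\ge o$. This pays for the edges of $A$ that join it to any one of $s$ and $t$. There are three cases.
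\begin{itemize}
\item If $V(A)$ contains neither $s$ nor $t$, then $A$ lies inside the anchors. One surplus is at least $\tau$ and the other is nonnegative.
\item Suppose that $V(A)$ contains exactly one of them, say $v$. Then $h(W'\cup\{v\})=\tau+|W'|$, and at most $|W'|$ edges join $v$ to $W'$. The surpluses pay for the edges from $v$ to the anchors.
\item Suppose that $V(A)$ contains both. Then
\[
h(W'\cup\{s,t\})-2|W'|=2\tau-f_0(W)-|W'|\ge\tau+d.
\]
The surpluses pay for the edges from $s$ to $K_s$ and from $t$ to $K_t$. At most $d$ edges remain, from $t$ to $K_s$.
\end{itemize}
In each case $h(A)-|A|\ge\tau$, so $h$ has value $\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Let $I$ be a set on which information inequalities are undecidable, and let $\Q=\Q_{|I|}$. It is self-join-free, so we need only consider the pattern $\Q$ itself.

We first verify \eqref{eq:pinch} for a polymatroid $h$ of value $\tau$, dropping the subscript $W$. We have $h(y)\le\beta+c_Y$ and $h(W\cup\{y\})\ge\tau+c_Y+\alpha_L$. Subadditivity gives the left inequality. We also have
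\[
h(W\cup\{s\})\le\beta+c_S,\quad h(W\cup\{t\})\le\beta+c_T,\quad h(W\cup\{s,t\})\ge\tau+c_S+c_T+\alpha_J.
\]
Submodularity gives the right inequality.

Now take a nonzero inequality $\sum_W\gamma_Wf(W)\ge0$, and scale it so that $\sum_W|\gamma_W|=1$. Let $\gamma_W^+$ and $\gamma_W^-$ be the positive and negative parts of $\gamma_W$. We claim that the inequality is valid if and only if, for some constant $K$ and all statistics,
\begin{equation}\label{eq:product}
\Lambda(\Q)\le K\prod_W(B^2\lambda_{J_W})^{\gamma_W^+}(B\lambda_{L_W})^{\gamma_W^-}.
\end{equation}
This bound has the form required by the theorem.

Suppose that the inequality is valid, and let $h$ attain $\tau=\ent(\Q)$. Apply the inequality to the restriction of $h$ to $I$, and substitute \eqref{eq:pinch}. This gives
\[
\tau\le\sum_W\gamma_W^+(2\beta-\alpha_{J_W})+\sum_W\gamma_W^-(\beta-\alpha_{L_W}),
\]
and \eqref{eq:product} follows from Theorem~\ref{thm:finite}.

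Suppose instead that some almost entropic $f$ has $\sum_W\gamma_Wf(W)<0$. Scale it so that $f(I)=1/2$. Take $B=n$, $\lambda_{L_W}=\frac12n^{-f(W)}$, $\lambda_{J_W}=\frac12n^{f(W)-1}$, and all other thresholds $\frac12$. The product in \eqref{eq:product} is then $\Theta(n^{1+\sum_W\gamma_Wf(W)})$, with an exponent below $1$.

Define $h$ by \eqref{eq:pad}. The pair $(\sigma,\pi)$ is $(\{w\},0)$ for $w\in I$, is $(\emptyset,1)$ for $y_W$, and is $(W,1-f(W))$ for $s_W$ and $t_W$. For the exponents of this power law, $h$ is admissible. The cost of $L_W$ is $f(W)$, the cost of $J_W$ is $1-f(W)$, and all other costs are $0$.

Treat $\{Y_W,L_W\}$ and $\{S_W,T_W,J_W\}$ as separate gadgets. Every nonempty subset $A$ of a gadget has $h(A)-c(A)=1$, except for $A=\{S_W,T_W\}$, where the difference is $2-f(W)\ge1$. Lemma~\ref{lem:glue} gives $\ent^*(\Q)\ge1$. By Theorem~\ref{thm:exponent}, $\Lambda(\Q)\ge n^{1-o(1)}$, so \eqref{eq:product} fails for every $K$.
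\end{proof}

\subsection{Proofs of Theorem~\ref{thm:width} and Proposition~\ref{prop:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Fix a PDB and a constrained completion. Then $\Pr(\Q)-\lo(\Q)$ is the probability that the whole world satisfies $\Q$ while its known part does not. In such a world, some pattern has a present embedding. Mark each atom according to whether its tuple is known or open. The known atoms embed into the known part of the world, so they do not satisfy $\Q$, and we have a split pattern.

For each split pattern, apply Lemma~\ref{lem:upper}(a). Take $D_e$ to be the known or the open tuples of the relation of $e$, as marked. By Lemma~\ref{lem:sandwich}, each resulting event has probability at most $\min\{1,\exp z\}$. A union bound proves the first claim.

For tightness, apply the box construction behind \eqref{eq:boxlower} to a split pattern attaining $z$. Let $\pdb$ list the tuples of the known atoms, and let the tuples of the open atoms form the completion. Lemma~\ref{lem:lower} shows that all thresholds and mass bounds are respected. Collapsing each side of the box to its variable maps every world of $\pdb$ homomorphically into the known atoms, fixing $C$. These do not satisfy $\Q$, so $\lo(\Q)=0$. Finally, \eqref{eq:boxlower} gives $\up(\Q)\ge1-\exp(-K_1\exp z)$.
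\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The members of $\fam_\omega$ are nonempty because $\omega$ does not satisfy $\Q$. Their embeddings use only open tuples. Let $E_\omega$ be the event that one of them has a present embedding. When the known part of the world is $\omega$, the query holds exactly when $E_\omega$ does. The proofs of Theorems~\ref{thm:finite}, \ref{thm:exponent} and~\ref{thm:main} use the query only through its finite family of patterns, so they apply to each $E_\omega$.

Let $p_\omega>0$ be the probability of $\omega$ in $\pdb$. In every constrained completion,
\[
\Pr(\Q)-\lo(\Q)=\sum_{\omega\in\mathcal{W}}p_\omega\Pr(E_\omega).
\]
This is within a factor $\min_\omega p_\omega$ of $\max_\omega\Pr(E_\omega)$. Maximizing over completions and applying Theorem~\ref{thm:main} proves the first claim.

By monotonicity, $E_{\omega_0}$ implies $\Q$ almost surely. Hence
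\[
p_{\omega_0}\Pr(\neg E_{\omega_0})\le\Pr(\neg\Q)\le\Pr(\neg E_{\omega_0}).
\]
The saturations of $\Q$ and of $E_{\omega_0}$ thus differ by at most the constant $\ln(1/p_{\omega_0})$. Theorems~\ref{thm:finite} and~\ref{thm:exponent} prove the second claim.
\end{proof}

\section{Calculations for the Examples}

All example queries are self-join-free. By Theorem~\ref{thm:finite}, it suffices to bound the value of every admissible polymatroid on the query itself, and to give a box that attains the bound. We use $c_e\ge\alpha_e$ and $h(e)-c_e\le\beta_e$ throughout.

For the first query of Table~\ref{tab:examples}, the value is at most $\beta-\alpha$. A box of side $B/\lambda$ attains this.

For the second, one atom bounds the value by $\beta$. The inequalities $h(xyz)\le h(xy)+h(yz)$ and $h(xyz)\le h(xy)+\nu$ bound it by $2\beta$ and by $\beta+\nu-\alpha$. The minimum is attained with sides $N=\min\{n,B/\lambda\}$ for $x$ and $z$, and side $B/(\lambda N)$ for $y$.

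For the triangle, one atom again gives $\beta$, and $2h(xyz)\le h(xy)+h(yz)+h(zx)$ gives $\frac32(\beta-\alpha)$. A cube of side $\sqrt{B/\lambda}$ attains the minimum. In all three rows, the unconstrained column is the case $B=\lambda n^r$.

For query \eqref{eq:example}, we work with exponents of $n$. Averaging the terms for $A=\{U\}$ and for the whole query gives
\[
2\val(h)\le h(x)+h(xyz)-c_R-c_S-2\le h(xy)+h(xz)-c_R-c_S-2\le-0.2.
\]
The box $(m_x,m_y,m_z)=(0.4,0.5,0.5)$ has value $-0.1$, so $\up=\Theta(n^{-0.1})$. On the other hand, the box $(0,0.9,0.9)$ gives every subquery except $U(x)$ an expected $\Omega(n^{0.3})$ matches, and completing $U$ fully gives $U(x)$ an expected $n^{1/2}$.

\end{document}
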